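\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fd}{\widehat{\partial}}
\newcommand{\td}{\widetilde{\partial}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Approximate Karush--Kuhn--Tucker conditions in non-Lipschitz multiobjective optimization: the sharp H\"older exponent is $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tuyen, Yao and Wen (Optim Lett 13:163--174, 2019) proved that local weak efficient solutions of locally Lipschitz multiobjective problems satisfy an approximate Karush--Kuhn--Tucker (AKKT) condition. We obtain a stronger condition, stated with the Fr\'echet subdifferential of the whole Lagrangian, for continuous data that are $1/2$-H\"older on each member of a countable cover. This class contains all $1/2$-H\"older functions and all continuous semialgebraic functions. An arbitrary lower semicontinuous term may be added to the objectives, and no constraint qualification is needed. We also show that the exponent is sharp: the condition fails for an unconstrained biobjective problem in the plane whose data are $\alpha$-H\"older for every $\alpha<1/2$.
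\end{abstract}

\section{Introduction}

A local minimizer need not have Lagrange multipliers. For smooth data it is nevertheless a limit of points at which the Karush--Kuhn--Tucker (KKT) system holds with a vanishing error. Approximate KKT (AKKT) conditions of this kind were studied by Andreani, Mart\'inez and their coauthors \cite{AFSS,AHM,AMS}, who used them to justify stopping rules for algorithms. Giorgi, Jim\'enez and Novo \cite{GJN} treated smooth multiobjective problems. Tuyen, Yao and Wen \cite[Theorem 3.1]{TYW} then allowed locally Lipschitz data, with Mordukhovich subdifferentials in place of gradients; see also \cite{HSS} for scalar Lipschitz problems.

\medskip
Two kinds of results are available without Lipschitz continuity. The fuzzy multiplier rules of Borwein, Treiman and Zhu \cite{BTZ} and Ngai and Th\'era \cite{NT} subdifferentiate each function at a different point. Mehlitz \cite[Theorem 3.2]{Meh} describes the constraints by a coderivative, and Kruger and Mehlitz \cite{KM} extend this approach to lower semicontinuous objectives. These theorems are very general, but for non-Lipschitz constraints they do not provide a point at which the Lagrangian is almost stationary. Such a point carries more information: a Fr\'echet subgradient of a scalarization $\langle y,F\rangle$ belongs to the coderivative of $F$, and it can be split by the fuzzy sum rule. The way back is the scalarization formula for coderivatives (see \cite{Ioffe} and \cite[Theorem 1.90]{Mor}), whose standard form requires $F$ to be Lipschitz.

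\medskip
This leads to the following question: \emph{how regular must the data be for every weak efficient solution to be a limit of almost stationary points of the Lagrangian?} We answer it on the H\"older scale. Theorem \ref{main} shows that exponent $1/2$ suffices, even if it is available only on each of countably many pieces. Theorem \ref{sharp} shows that no smaller exponent does. The first theorem contains \cite[Theorem 3.1]{TYW}, and for scalar problems it allows any lower semicontinuous objective, as in \cite{KM}.

The penalization we use is that of \cite{AMS,GJN,TYW}. The new step replaces the Lipschitz calculus rules. If no Lagrangian is almost stationary, we construct a random walk along which all of them decrease on average. The classical fact that a nonconstant continuous martingale is never $1/2$-H\"older then turns this average decrease into a common decrease, contradicting optimality.

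\medskip
Section \ref{prelim} collects the tools we need from variational analysis and probability. Section \ref{results} contains the theorems and their proofs.

\section{Preliminaries}\label{prelim}

All norms are Euclidean, and $B(x,\rho)$ is the closed ball with center $x$ and radius $\rho$. We write $a^+$ for the componentwise positive part of $a$, and $\sigma_Y(b):=\max_{y\in Y}\langle y,b\rangle$ for the support function of a compact set $Y$. The distance to the empty set is $+\infty$. Lower semicontinuous is abbreviated to lsc.

\begin{definition}[See \cite{Mor}]
Let $\varphi\colon\R^n\to\R\cup\{+\infty\}$ be lsc and finite at $x$. The \emph{Fr\'echet subdifferential} $\fd\varphi(x)$ is the set of all $\xi$ such that
\[
\varphi(x')\ge\varphi(x)+\langle\xi,x'-x\rangle-o(\|x'-x\|)\quad\text{as }x'\to x.
\]
The \emph{Mordukhovich subdifferential} $\partial\varphi(x)$ consists of the limits of sequences $\xi_\nu\in\fd\varphi(x_\nu)$ with $x_\nu\to x$ and $\varphi(x_\nu)\to\varphi(x)$.
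\end{definition}

\begin{definition}
Let $U\subset\R^n$ be open. A mapping $F\colon U\to\R^N$ is \emph{countably $1/2$-H\"older} if it is continuous and there are sets $C_i$ and constants $K_i$, $i\in\mathbb N$, such that $U=\bigcup_iC_i$ and
\[
\|F(x)-F(x')\|\le K_i\|x-x'\|^{1/2}\quad\text{for all }x,x'\in C_i.
\]
\end{definition}

By continuity, the sets $C_i$ can be taken closed in $U$. By intersecting covers, one sees that the class is stable under linear combinations and that the property can be checked componentwise.

\begin{proposition}\label{class}
A continuous mapping $F\colon U\to\R^N$ is countably $1/2$-H\"older in each of the following cases:
\begin{enumerate}
\item[\rm(i)] $\limsup_{x'\to x}\|F(x')-F(x)\|/\|x'-x\|^{1/2}<\infty$ for every $x\in U$. This holds if $F$ is differentiable, or locally $\alpha$-H\"older with $\alpha\ge1/2$.
\item[\rm(ii)] $F$ is semialgebraic or, more generally, definable in an o-minimal structure on the real field.
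\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $i\in\mathbb N$, take the set of those $x$ at which the quotient is at most $i$ whenever $0<\|x'-x\|<1/i$. Cut it into countably many sets of diameter less than $1/i$.

(ii) By $C^1$ cell decomposition \cite[Chapter 7]{vdD}, $U$ is a finite union of $C^1$ submanifolds on each of which $F$ is $C^1$. Each submanifold is a countable union of sets on which $F$ is Lipschitz.
\end{proof}

In particular, the class contains $x\mapsto\sum_i|x_i|^\alpha$ for every $\alpha>0$. The next two propositions are versions of the decrease principle \cite[Section 3.2]{CLSW} and of Whitney's extension theorem \cite[Chapter VI]{Stein}. We prove them in the form needed here.

\begin{proposition}\label{decrease}
Let $\varphi\colon\R^n\to\R\cup\{+\infty\}$ be lsc and finite at $x$, and let $\varepsilon,\rho>0$. Suppose that $\|\xi\|\ge\varepsilon$ whenever $\xi\in\fd\varphi(x')$, $\|x'-x\|<\rho$ and $\varphi(x')\le\varphi(x)$. Then $\min_{B(x,\rho)}\varphi\le\varphi(x)-\varepsilon\rho$.
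\end{proposition}

\begin{proof}
Otherwise the minimum exceeds $\varphi(x)-\varepsilon'\rho$ for some $\varepsilon'\in(0,\varepsilon)$. For small $\eta>0$, the function $\varphi+\varepsilon'(\|\cdot-x\|^2+\eta^2)^{1/2}$ is then larger on the boundary of $B(x,\rho)$ than at $x$. So it has an interior minimizer $x'$. This point satisfies $\varphi(x')\le\varphi(x)$, and $\fd\varphi(x')$ contains a vector of norm at most $\varepsilon'$, a contradiction.
\end{proof}

Let $\omega\colon[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$. Then $\omega$ is subadditive and $\omega(t)/t$ is nonincreasing. We call a function $\varphi$ \emph{$\omega$-continuous} if $|\varphi(x)-\varphi(x')|\le C\omega(\|x-x'\|)$ on its domain for some constant $C$.

\begin{proposition}\label{extension}
Let $S\subset\R^n$ be nonempty and compact, and put $D(x):=\dist(x,S)$. Every $\omega$-continuous $\varphi\colon S\to\R$ has an $\omega$-continuous extension to $\R^n$, with values in $[\min_S\varphi,\max_S\varphi]$, such that for some constant $C_0$
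\begin{equation}\label{whitney}
|\varphi(x')-\varphi(x)|\le C_0\frac{\omega(D(x))}{D(x)}\|x'-x\|
\quad\text{if }x\notin S\text{ and }\|x'-x\|\le D(x)/2.
\end{equation}
\end{proposition}

\begin{proof}
The function $\varphi_0(x):=\min\{\max_S\varphi,\ \min_{s\in S}[\varphi(s)+C\omega(\|x-s\|)]\}$ is an $\omega$-continuous extension with the same constant $C$ and the required range. For $x\notin S$, define $\varphi(x)$ as the mean of $\varphi_0$ over $B(x,D(x))$. Then $|\varphi-\varphi_0|\le C\omega(D)$. Let $\rho:=\|x'-x\|>0$.

If $\rho\le D(x)/2$, the normalized indicator functions of $B(x,D(x))$ and $B(x',D(x'))$ differ in $L^1$ by at most $c_n\rho/D(x)$, where $c_n$ depends only on $n$. On both balls, $|\varphi_0-\varphi_0(x)|\le2C\omega(D(x))$. This gives \eqref{whitney}, whose right-hand side is at most $C_0\omega(\rho)$. If $\rho>D(x)/2$, then $D(x)\le2\rho$ and $D(x')\le3\rho$, so $|\varphi(x')-\varphi(x)|\le6C\omega(\rho)$.
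\end{proof}

In the last two propositions, the filtration $(\mathcal G_t)$ is complete and right-continuous.

\begin{proposition}[Fisk--Rao; see \cite{Fisk,Rao}]\label{rao}
Let $(Z_t)_{0\le t\le T}$ be a bounded continuous adapted process. Suppose that the sums $\sum_j\E\big|\E[Z_{t_{j+1}}-Z_{t_j}\mid\mathcal G_{t_j}]\big|$ are bounded over all finite partitions of $[0,T]$. Then $Z=Z_0+M+A$, where $M_0=A_0=0$, $M$ is a continuous local martingale, and $A$ is a continuous adapted process whose total variation has finite expectation.
\end{proposition}

\begin{proposition}[{See \cite[Theorems V.1.7 and II.1.9]{RY}}]\label{dds}
Let $M$ be a continuous local martingale with $M_0=0$ and quadratic variation $V$. On an enlarged probability space there is a Brownian motion $\beta$ with $M_t=\beta(V_t)$ for all $t$. Almost surely,
\begin{equation}\label{lil}
\limsup_{\eta\downarrow0}\frac{|\beta(s+\eta)-\beta(s)|}{\sqrt\eta}=\infty
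\end{equation}
for Lebesgue almost every $s\ge0$.
\end{proposition}

The first assertion is the Dambis--Dubins--Schwarz theorem. The second follows from the law of the iterated logarithm and Fubini's theorem.

\section{Main results}\label{results}

Let $f\colon\R^n\to\R^p$, $g\colon\R^n\to\R^m$ and $h\colon\R^n\to\R^r$ be continuous, and let $q\colon\R^n\to\R\cup\{+\infty\}$ be lsc. We study the problem
\begin{equation}\label{MOP}
\min{}_{\R^p_+}\ \big(f_1(x)+q(x),\dots,f_p(x)+q(x)\big)\quad\text{subject to }x\in\mathcal F,\tag{MOP}
\end{equation}
where $\mathcal F:=\{x\in\dom q: g(x)\le0,\ h(x)=0\}$. The problem in \cite{TYW} has $q=0$. The term $q$ may include the indicator function of any closed set. When $p=1$ and $f=0$, it is the whole objective.

\begin{definition}
A point $\bar x\in\mathcal F$ is a \emph{weak efficient solution} of \eqref{MOP} if no $x\in\mathcal F$ satisfies $(f_l+q)(x)<(f_l+q)(\bar x)$ for all $l$. It is a \emph{local} weak efficient solution if some neighborhood of $\bar x$ contains no such $x$.
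\end{definition}

Put $F:=(f,g,h)$ and $N:=p+m+r$. For $y=(\lambda,\mu,\tau)\in\R^p_+\times\R^m_+\times\R^r$, the Lagrangian is
\[
L(x,y):=q(x)+\langle y,F(x)\rangle.
\]
The set of admissible multipliers at $\bar x\in\mathcal F$ is
\[
\mathcal Y(\bar x):=\Big\{(\lambda,\mu,\tau)\in\R^p_+\times\R^m_+\times\R^r:\ \sum_l\lambda_l=1,\ \ \mu_i=0\text{ if }g_i(\bar x)<0\Big\}.
\]
Membership in this set expresses conditions (A2) and (A3) of \cite{TYW}.

\begin{definition}
The \emph{Lagrangian AKKT condition} (LAKKT) holds at $\bar x\in\mathcal F$ if there are sequences $\{x^k\}\subset\dom q$ and $\{y^k\}\subset\mathcal Y(\bar x)$ such that
\begin{enumerate}
\item[(L0)] $x^k\to\bar x$ and $q(x^k)\to q(\bar x)$;
\item[(L1)] $\dist\big(0,\fd_xL(x^k,y^k)\big)\to0$.
\end{enumerate}
\end{definition}

We also use a partial limiting subdifferential of the type considered in \cite{JT}. The set $\td_xL(x,y)$ consists of the limits of sequences $\xi_\nu\in\fd_xL(x_\nu,y_\nu)$, where $x_\nu\to x$, $q(x_\nu)\to q(x)$, and $y_\nu\to y$ in $\R^p_+\times\R^m_+\times\R^r$.

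\medskip
We begin with two lemmas. The first is the only place where the exponent $1/2$ enters.

\begin{lemma}\label{qv}
Let $\varphi\colon U\to\R$ be countably $1/2$-H\"older and let $B(z,T)\subset U$. For each $k=2,4,8,\dots$, let $X^k_0=z,X^k_1,\dots,X^k_k$ be random vectors with $\|X^k_{i+1}-X^k_i\|\le T/k$. For $0\le i<k$, put
\[
\Delta^k_i:=\varphi(X^k_{i+1})-\varphi(X^k_i),\qquad b^k_i:=\E[\Delta^k_i\mid X^k_0,\dots,X^k_i].
\]
If $C:=\sup_k\E\sum_i|b^k_i|<\infty$, then $\E\sum_i(\Delta^k_i)^2\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Let $\mathcal X$ be the set of $1$-Lipschitz paths $\gamma\colon[0,T]\to\R^n$ with $\gamma(0)=z$. It is compact in the uniform metric. Let $\PP_k$ be the law on $\mathcal X$ of the piecewise linear path that passes through $X^k_i$ at time $iT/k$. Every subsequence of $\{\PP_k\}$ has a weakly convergent subsequence, so it suffices to prove the assertion when $\PP_k\to\PP$ weakly. On $(\mathcal X,\PP)$, let $(\mathcal G_t)$ be the usual augmentation of the canonical filtration, and put $Z_t(\gamma):=\varphi(\gamma(t))$.

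\smallskip
\emph{Step 1: Proposition \ref{rao} applies to $Z$.}
Fix a partition $0=t_0<\dots<t_J=T$. Choose dyadic multiples $s_j\in(t_j,t_{j+1})$ of $T$ for $j<J$, and put $s_J:=T$. Let $G_j$ be a continuous function of $\gamma|_{[0,s_j]}$ with $|G_j|\le1$. For large $k$, all $s_j$ are multiples of $T/k$, and conditioning gives
\[
\int\sum_jG_j\,(Z_{s_{j+1}}-Z_{s_j})\,d\PP_k
=\E\sum_jG_j\sum_{s_j\le iT/k<s_{j+1}}b^k_i\le C.
\]
The integrand is continuous on $\mathcal X$, so the bound holds for $\PP$ as well. By approximation in $L^1(\PP)$, it holds for Borel functions $G_j$ of $\gamma|_{[0,s_j]}$ with $|G_j|\le1$. Since $t_j<s_j$, it holds in particular for $G_j=\operatorname{sign}\E[Z_{t_{j+1}}-Z_{t_j}\mid\mathcal G_{t_j}]$. Letting $s_j\downarrow t_j$, we see that the sums in Proposition \ref{rao} are at most $C$.

Write $Z=Z_0+M+A$ as in that proposition, and let $a(t)$ be the total variation of $A$ on $[0,t]$.

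\smallskip
\emph{Step 2: $M=0$.}
Write $M_t=\beta(V_t)$ as in Proposition \ref{dds}, and fix a sample point outside the exceptional null sets. Suppose that $V_T>0$. The support $H$ of the measure $dV$ is then a nonempty compact subset of $[0,T]$. It is covered by the closed sets $\gamma^{-1}(C_i)$, where the $C_i$ are relatively closed H\"older pieces of $\varphi$. By Baire's theorem, there are an index $i$ and a relatively open interval $I\subset[0,T]$ with
\[
\emptyset\ne H\cap I\subset\gamma^{-1}(C_i).
\]
Since $I$ meets $H$, it contains points $t'<t''$ with $V_{t'}<V_{t''}$. For $s\in(V_{t'},V_{t''})$, put $\theta(s):=\max\{t:V_t=s\}$. Then $\theta(s)\in H\cap I$ and $\beta(s)=M_{\theta(s)}$.

The functions $\theta$ and $a\circ\theta$ are nondecreasing, so they have finite derivatives almost everywhere. Choose $s$ at which both derivatives are finite and \eqref{lil} holds. As $\eta\downarrow0$,
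\begin{align*}
|\beta(s+\eta)-\beta(s)|
&\le|Z_{\theta(s+\eta)}-Z_{\theta(s)}|+a(\theta(s+\eta))-a(\theta(s))\\
&\le K_i\big(\theta(s+\eta)-\theta(s)\big)^{1/2}+O(\eta)=O(\sqrt\eta).
\end{align*}
This contradicts \eqref{lil}. Hence $V_T=0$ and $Z=Z_0+A$ almost surely.

\smallskip
\emph{Step 3: return to the random walks.}
Let $J$ be a power of $2$, and put
\[
\varpi_J:=\max\{|\varphi(x)-\varphi(x')|:x,x'\in B(z,T),\ \|x-x'\|\le T/J\}.
\]
The function $Q_J:=\sum_{j<J}(Z_{(j+1)T/J}-Z_{jT/J})^2$ is continuous on $\mathcal X$. By Step 2, $Q_J\le\varpi_J\,a(T)$ holds $\PP$-almost surely.

For $k\ge J$, split the indices $0,\dots,k-1$ into $J$ consecutive blocks of equal length. Let $S_i$ be the sum of the increments that precede $\Delta_i^k$ in its block. Then $|S_i|\le\varpi_J$, and $S_i$ is determined by $X^k_0,\dots,X^k_i$. Expanding the square of each block sum gives
\[
\E\sum_i(\Delta^k_i)^2=\int Q_J\,d\PP_k-2\,\E\sum_iS_ib^k_i\le\int Q_J\,d\PP_k+2C\varpi_J.
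\]
The upper limit of the left-hand side is therefore at most $\varpi_J\big(\int a(T)\,d\PP+2C\big)$. This tends to $0$ as $J\to\infty$.
\end{proof}

The second lemma takes the place of the maximum rule and the chain rule in \cite{TYW}.

\begin{lemma}\label{fermat}
Let $q$ be lsc and finite at $z$, let $F\colon\R^n\to\R^N$ be continuous and countably $1/2$-H\"older near $z$, and let $Y\subset\R^N$ be nonempty, compact and convex. Suppose that $z$ is a local minimizer of
\[
x\mapsto q(x)+\sigma_Y\big(F(x)-F(z)\big).
\]
Then for every $\varepsilon>0$ there are $x\in\dom q$, $y\in Y$ and $\xi\in\fd(q+\langle y,F\rangle)(x)$ such that
\[
\|x-z\|<\varepsilon,\qquad|q(x)-q(z)|<\varepsilon,\qquad\|\xi\|<\varepsilon.
\]
\end{lemma}

\begin{proof}
We may assume that $q(z)=0$ and $F(z)=0$. Suppose that the conclusion fails for some $\varepsilon$, and put $\eta:=\varepsilon/5$. Choose $T\in(0,\varepsilon)$ so small that $F$ is countably $1/2$-H\"older on a neighborhood of $B:=B(z,T)$ and
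\begin{equation}\label{ball}
q(x)+\sigma_Y(F(x))\ge0,\qquad|\langle y,F(x)\rangle|\le\eta\qquad(x\in B,\ y\in Y).
\end{equation}
In particular, $q\ge-\eta$ on $B$. Call $x\in B$ \emph{low} if $q(x)<3\eta$.

\smallskip
\emph{Step 1: one random step.}
Let $x$ be low and $B(x,\rho)\subset B$. Fix $y\in Y$. If $x'\in B$ and $q(x')+\langle y,F(x')\rangle\le q(x)+\langle y,F(x)\rangle$, then $-\eta\le q(x')<5\eta=\varepsilon$. By our supposition, all Fr\'echet subgradients of $q+\langle y,F\rangle$ at such a point have norm at least $\varepsilon$. Proposition \ref{decrease} gives
\[
\inf_{(a,b)\in\mathcal C}\big(a+\langle y,b\rangle\big)\le-\varepsilon\rho,
\]
where $\mathcal C$ is the convex hull of the vectors $(q(x')-q(x),F(x')-F(x))$ with $x'\in B(x,\rho)\cap\dom q$.

Since $Y$ is compact and convex, the minimax theorem \cite{Sion} yields $(a,b)\in\mathcal C$ with $a+\sigma_Y(b)\le-\varepsilon\rho/2$. Thus there is a finitely supported probability measure $\nu_{x,\rho}$ on $B(x,\rho)\cap\dom q$ such that
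\begin{equation}\label{step}
\int q\,d\nu_{x,\rho}-q(x)+\sigma_Y\Big(\int F\,d\nu_{x,\rho}-F(x)\Big)\le-\frac{\varepsilon\rho}2.
\end{equation}

\smallskip
\emph{Step 2: the random walk.}
Let $k$ be a power of $2$ and $\rho:=T/k$. We define $X_0=z,X_1,\dots,X_k$, omitting the superscript $k$. If $X_i$ is low, draw $X_{i+1}$ from $\nu_{X_i,\rho}$. Otherwise put $X_{i+1}:=X_i$. This is well defined because $\|X_i-z\|\le i\rho$. Put
\[
b_i:=\E[F(X_{i+1})-F(X_i)\mid X_0,\dots,X_i],
\]
and let $\pi_k$ be the probability that $X_k$ is low. Each $X_i$ is low with probability at least $\pi_k$. Summing \eqref{step} along the walk therefore gives
\begin{equation}\label{sum}
\E q(X_k)+\E\sum_i\sigma_Y(b_i)\le-\frac{\varepsilon T\pi_k}2.
\end{equation}

Fix $y_0$ in the relative interior of $Y$, and let $\Pi$ be the orthogonal projection onto the span of $Y-y_0$. There are $\kappa,\kappa'>0$ such that
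\begin{equation}\label{support}
\kappa\|\Pi b\|\le\sigma_Y(b)-\langle y_0,b\rangle\le\kappa'\|\Pi b\|\qquad(b\in\R^N).
\end{equation}
Since $\E\sum_i\langle y_0,b_i\rangle=\E\langle y_0,F(X_k)\rangle\ge-\eta$, we obtain from \eqref{sum} and \eqref{support} that
\begin{equation}\label{drift}
\E\big(q(X_k)+\eta\big)+\kappa\,\E\sum_i\|\Pi b_i\|\le2\eta.
\end{equation}
The variable $q(X_k)+\eta$ is nonnegative, and it is at least $4\eta$ when $X_k$ is not low. Hence $\pi_k\ge1/2$.

\smallskip
\emph{Step 3: the fluctuations vanish.}
By \eqref{drift}, Lemma \ref{qv} applies to each component of $\Pi F$. The vector $M_k:=F(X_k)-\sum_ib_i$ is a sum of martingale differences, so $\E M_k=0$ and
\[
\E\|\Pi M_k\|^2\le\E\sum_i\|\Pi F(X_{i+1})-\Pi F(X_i)\|^2\to0.
\]
By \eqref{support}, $\E\sigma_Y(M_k)\le\kappa'\E\|\Pi M_k\|\to0$. Now \eqref{ball}, the subadditivity of $\sigma_Y$ and \eqref{sum} give
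\[
0\le\E\big[q(X_k)+\sigma_Y(F(X_k))\big]\le-\frac{\varepsilon T}4+\E\sigma_Y(M_k).
\]
This is impossible for large $k$.
\end{proof}

We can now prove the necessary condition.

\begin{theorem}\label{main}
Let $\bar x$ be a local weak efficient solution of \eqref{MOP}, and let $f$, $g$ and $h$ be countably $1/2$-H\"older near $\bar x$. Then there are numbers $c_k>0$ for which the following assertions hold.
\begin{enumerate}
\item[\rm(a)] LAKKT holds at $\bar x$, with sequences $x^k$ and $y^k=(\lambda^k,\mu^k,\tau^k)$ that also satisfy
\begin{gather}
\|\mu^k-c_kg(x^k)^+\|+\|\tau^k-c_kh(x^k)\|\to0,\label{C1}\\
\sum_{i=1}^m|\mu^k_ig_i(x^k)|+\sum_{j=1}^r|\tau^k_jh_j(x^k)|\to0.\label{C2}
\end{gather}
\item[\rm(b)] There are $z^k\to\bar x$ with $q(z^k)\to q(\bar x)$, and $\tilde y^k=(\tilde\lambda^k,\tilde\mu^k,\tilde\tau^k)\in\mathcal Y(\bar x)$, such that for all $k$ and $l$:
\begin{enumerate}
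\item[\rm(E0)] $\bar x-z^k\in\td_xL(z^k,\tilde y^k)$;
\item[\rm(E1)] $\tilde\mu^k=c_kg(z^k)^+$ and $\tilde\tau^k=c_kh(z^k)$;
\item[\rm(E2)] $(f_l+q)(z^k)-(f_l+q)(\bar x)+\frac12\big[\langle\tilde\mu^k,g(z^k)\rangle+\langle\tilde\tau^k,h(z^k)\rangle\big]\le0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $f(\bar x)=0$ and $q(\bar x)=0$. Let $I_0:=\{i:g_i(\bar x)=0\}$. Choose $\delta>0$ such that $F$ is countably $1/2$-H\"older on a neighborhood of $B(\bar x,\delta)$, each $g_i$ with $i\notin I_0$ is negative on this ball, and
\begin{equation}\label{eff}
q+\max_lf_l\ge0\quad\text{on }\mathcal F\cap B(\bar x,\delta).
\end{equation}
Put $\tilde q:=q+\frac12\|\cdot-\bar x\|^2$, and define a convex function on $\R^p\times\R^m\times\R^r$ by
\[
\Psi_k(a,b,c):=\max_la_l+\frac k2\Big[\sum_{i\in I_0}(b_i^+)^2+\|c\|^2\Big].
\]
Every subgradient of $\Psi_k$ belongs to $\mathcal Y(\bar x)$. For $x\in B(\bar x,\delta)$, every element of $\partial\Psi_k(F(x))$ has the form $(\lambda,kg(x)^+,kh(x))$.

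Let $z^k$ minimize the lsc function $\tilde q+\Psi_k\circ F$ over $B(\bar x,\delta)$. Comparison with $\bar x$ gives
\begin{equation}\label{pen}
q(z^k)+\max_lf_l(z^k)+\frac k2\big[\|g(z^k)^+\|^2+\|h(z^k)\|^2\big]+\frac12\|z^k-\bar x\|^2\le0.
\end{equation}
Since $q+\max_lf_l$ is bounded below on the ball, $g(z^k)^+\to0$ and $h(z^k)\to0$. By lower semicontinuity, every accumulation point $z$ of $\{z^k\}$ lies in $\mathcal F$ and satisfies $q(z)+\max_lf_l(z)+\frac12\|z-\bar x\|^2\le0$. By \eqref{eff}, $z=\bar x$. Thus $z^k\to\bar x$. Moreover, \eqref{pen} gives $\limsup_kq(z^k)\le0$, so $q(z^k)\to0$. We keep only those large $k$ for which $z^k$ is interior to the ball, and set $c_k:=k$.

Fix such a $k$. For $\varepsilon>0$, consider the nonempty compact convex set
\[
Y_\varepsilon:=\mathcal Y(\bar x)\cap\big(\partial\Psi_k(F(z^k))+B(0,\varepsilon)\big).
\]
The subdifferential of a finite convex function is upper semicontinuous \cite[Corollary 24.5.1]{Roc}, and $F$ is continuous. Hence $\partial\Psi_k(F(x))\subset Y_\varepsilon$ for $x$ near $z^k$. For these $x$, the subgradient inequality at $F(x)$ gives
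\[
\Psi_k(F(x))-\Psi_k(F(z^k))\le\sigma_{Y_\varepsilon}\big(F(x)-F(z^k)\big).
\]
It follows that $z^k$ is a local minimizer of $\tilde q+\sigma_{Y_\varepsilon}(F-F(z^k))$.

Apply Lemma \ref{fermat} to $\tilde q$ and $Y_\varepsilon$ with $\varepsilon=1/\nu$, $\nu\in\mathbb N$. We obtain $x_\nu\to z^k$ with $q(x_\nu)\to q(z^k)$, multipliers $y_\nu\in Y_{1/\nu}$, and vectors $\xi_\nu\to0$ such that
\begin{equation}\label{approx}
\xi_\nu+\bar x-x_\nu\in\fd_xL(x_\nu,y_\nu).
\end{equation}
Along a subsequence, $y_\nu$ converges to some $\tilde y^k\in\partial\Psi_k(F(z^k))$. This proves (E0) and (E1). Since
\[
\tilde\mu^k_ig_i(z^k)=k(g_i(z^k)^+)^2\quad\text{and}\quad\tilde\tau^k_jh_j(z^k)=kh_j(z^k)^2,
\]
(E2) follows from \eqref{pen}. This proves (b).

The products just displayed are nonnegative, and (E2) shows that their sum tends to $0$ as $k\to\infty$. Thus \eqref{C1} and \eqref{C2} hold for the pairs $(z^k,\tilde y^k)$. For each $k$, take $(x^k,y^k):=(x_\nu,y_\nu)$ with $\nu$ so far along the subsequence that $\|x_\nu-z^k\|$, $|q(x_\nu)-q(z^k)|$ and $\|\xi_\nu\|$ are less than $1/k$, and the left-hand sides of \eqref{C1} and \eqref{C2} are within $1/k$ of their values at $(z^k,\tilde y^k)$. Then (a) follows from \eqref{approx}.
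\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 3.1]{TYW}. Let $q=0$ and let $F$ be locally Lipschitz. The sum rule \cite[Theorem 3.36]{Mor} gives
\begin{equation}\label{split}
\fd_xL(x,y)\subset\sum_l\lambda_l\partial f_l(x)+\sum_i\mu_i\partial g_i(x)+\sum_j|\tau_j|\big[\partial h_j(x)\cup\partial(-h_j)(x)\big].
\end{equation}
The subdifferentials on the right are locally bounded and have closed graphs, so the inclusion also holds for $\td_xL$. By (E0), the distance from $0$ to the right-hand side tends to $0$ along $(z^k,\tilde y^k)$. After passing to a subsequence and replacing some $h_j$ by $-h_j$, as is done in \cite{TYW}, we have $\tilde\tau^k\ge0$. We then recover the AKKT condition of that paper together with its conditions (E1) and (E2).
\end{remark}

\begin{remark}
The following examples explain why the Lagrangian is kept whole. In both, $n=2$, $p=m=1$, $q=0$, and there are no equality constraints.
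\begin{enumerate}
\item[(i)] \emph{LAKKT is strictly stronger already for Lipschitz data.} Let $f(x)=|x_1|+x_1/2-x_2$ and $g(x)=x_2-|x_1|$. The origin is not a local minimizer, since $f(t,|t|)=t/2$. The points $x^k=(0,1/k)$ with $\mu^k=1$ nevertheless satisfy the whole conclusion of \cite[Theorem 3.1]{TYW}, because $(1,-1)\in\partial f(x^k)$ and $(-1,1)\in\partial g(x^k)$. On the other hand, $L=(1-\mu)(|x_1|-x_2)+x_1/2$. All its Fr\'echet subgradients satisfy $|\xi_1|+|\xi_2|\ge1/2$, so LAKKT fails.

\item[(ii)] \emph{The condition of \cite{TYW} does not extend to any H\"older exponent $\alpha<1$.} Let $f(x)=\operatorname{sign}(x_1)|x_1|^\alpha-x_2$ and $g(x)=2|x_1|^\alpha+x_2$. The origin is a global minimizer. If $x_1=0$, then $\partial f(x)=\emptyset$. If $x_1\ne0$, the right-hand side of \eqref{split} is the single vector $\big(\alpha|x_1|^{\alpha-1}(1\pm2\mu),\,\mu-1\big)$, which cannot tend to $0$ as $x\to0$. Theorem \ref{main} applies to this problem for every $\alpha\in(0,1)$.
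\end{enumerate}
\end{remark}

We next show that the exponent $1/2$ cannot be lowered. From now on,
\[
\omega(0):=0,\qquad\omega(t):=\sqrt t\,\log(1/t)\ \ (0<t\le e^{-2}),\qquad\omega(t):=2/e\ \ (t>e^{-2}).
\]
This function is concave and nondecreasing. Every $\omega$-continuous function is $\alpha$-H\"older for all $\alpha\in(0,1/2)$.

\begin{theorem}\label{sharp}
There are $\omega$-continuous functions $f_1,f_2\colon\R^2\to\R$ such that
\begin{enumerate}
\item[\rm(a)] $f_1(0)=f_2(0)=0$ and $\max\{f_1,f_2\}\ge0$ on $\R^2$;
\item[\rm(b)] $\|\xi\|\ge1/\sqrt2$ whenever $\|x\|<e^{-4}$, $\lambda\in[0,1]$ and $\xi\in\partial(\lambda f_1+(1-\lambda)f_2)(x)$.
\end{enumerate}
Thus the origin is a weak efficient solution of the unconstrained problem with objectives $f_1,f_2$, and LAKKT fails there.
\end{theorem}

\begin{proof}
We first build the functions on a Cantor set, where changing one digit gives descent at all but countably many points. We then attach descending arcs at the exceptional points, and finally extend to the plane.

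\smallskip
\emph{Step 1: the Cantor set.}
For $j\ge1$, put
\[
\ell_j:=\frac{4^{-j}}{(j+2)^2},\qquad R_j:=\sum_{i>j}\ell_i,\qquad\delta_j:=4^j(\ell_j-2\ell_{j+1}).
\]
Then $R_j\le\ell_j/3$, $0<\delta_j<(j+2)^{-2}$ and $\sum_j\delta_j\le1/2$. For $d\in\{-1,0,1\}^{\mathbb N}$, define
\[
u(d):=\sum_{i\ge1}d_i\ell_i,\quad w(d):=\sum_{i\ge1}d_i2^{-i},\quad w_j(d):=\sum_{i>j}d_i2^{-i},\quad P(d):=\sum_{j\ge1}\delta_jw_j(d)^2.
\]
Suppose that $d$ and $d'$ first differ at place $j$, with $d_j<d'_j$. Then $u(d')-u(d)\ge\ell_j-2R_j\ge\ell_j/3$. In particular, $u$ is strictly increasing for the lexicographic order. Each of $w$, $w_i$ and $P$ differs at $d$ and $d'$ by at most $4\cdot2^{-j}$. Since $\log(3/\ell_j)\ge j+2$, we have $\omega(\ell_j/3)\ge2^{-j}/\sqrt3$. Therefore
\begin{equation}\label{cantor}
\max\{|w(d)-w(d')|,\ |P(d)-P(d')|\}\le7\,\omega(|u(d)-u(d')|).
\end{equation}
Let $K$ be the range of $u$, regarded as a compact subset of the horizontal axis in $\R^2$.

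\smallskip
\emph{Step 2: the arcs.}
Given $\sigma\in\{-1,1\}$, $j\ge1$ and digits $d_1,\dots,d_j$ with $d_j\ne\sigma$, put
\[
d^{\rm in}:=(d_1,\dots,d_j,\sigma,\sigma,\dots),\qquad d^{\rm out}:=(d_1,\dots,d_{j-1},d_j+\sigma,0,0,\dots).
\]
These sequences have the same value of $w$, and the same values of $w_i$ for $i<j$. For $i\ge j$ we have $w_i(d^{\rm in})=\sigma2^{-i}$ and $w_i(d^{\rm out})=0$. Hence
\begin{equation}\label{carry}
P(d^{\rm in})-P(d^{\rm out})=\sum_{i\ge j}(\ell_i-2\ell_{i+1})=\ell_j-R_j=\sigma\big(u(d^{\rm out})-u(d^{\rm in})\big).
\end{equation}
Let $[a,b]$ be the interval with endpoints $u(d^{\rm in})$ and $u(d^{\rm out})$. We call
\[
\{(t,\sigma\min\{t-a,b-t\}):a\le t\le b\}
\]
a \emph{tent} of sign $\sigma$ and level $j$. Its \emph{base} is $[a,b]$, its \emph{initial foot} is $u(d^{\rm in})$, and its \emph{terminal foot} is $u(d^{\rm out})$. Let $S$ be the union of $K$ and all tents. There are finitely many tents of level $j$, and they lie within $\ell_j$ of $K$. Hence $S$ is compact.

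The bases of two tents of the same sign are nested or have disjoint interiors. By symmetry, it suffices to check this for $\sigma=1$. If $u(d)$ is interior to a base of level $j$, then $d^{\rm in}<d<d^{\rm out}$ lexicographically. So $d$ agrees with $d^{\rm out}$ up to place $j$ and has a digit $-1$ at a later place. No foot of a tent of sign $1$ and level at most $j$ has this property, which proves the assertion.

For the rest of this step, we also regard each point of $K$ as a degenerate tent of either sign. Let $x$ and $x'$ lie on tents with bases $[a,b]$ and $[a',b']$, and put $\rho:=\|x-x'\|$. We claim that some foot of the first tent is within $2\rho$ of some foot of the second. Note that $a\le x_1-|x_2|$ and $x_1+|x_2|\le b$, with at least one equality, and that the same holds for $x'$. Up to interchanging the tents, there are three cases.
\begin{itemize}
\item If the signs are opposite, then $|x_2|+|x'_2|\le\rho$. Take feet of the form $x_1\pm|x_2|$ and $x'_1\pm|x'_2|$.
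\item If the signs agree and $b\le a'$, then $x_1\le b\le a'\le x'_1$, so $a'-b\le\rho$.
\item If the signs agree and $[a,b]\subset[a',b']$, suppose first that $a'=x'_1-|x'_2|$. Then $a'\le a\le x_1-|x_2|\le a'+2\rho$. Otherwise $b'=x'_1+|x'_2|$, and $b'-2\rho\le b\le b'$ in the same way.
\end{itemize}

For $x$ on a tent of sign $\sigma$ with a foot $u(d)$, define
\[
W(x):=w(d),\qquad Q(x):=P(d)+\sigma(u(d)-x_1).
\]
By \eqref{carry} and $w(d^{\rm in})=w(d^{\rm out})$, both feet give the same values. Using the feet found above and \eqref{cantor}, we get in all three cases
\[
|W(x)-W(x')|\le7\omega(2\rho),\qquad|Q(x)-Q(x')|\le7\omega(2\rho)+3\rho.
\]
Taking $\rho=0$ shows that $W$ and $Q$ are well defined on $S$. Since $S$ is bounded, the estimates also show that they are $\omega$-continuous. We have $|W|\le1$ and $W(0)=Q(0)=0$. Computing $Q$ from the terminal foot shows that $Q\ge0$.

\smallskip
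\emph{Step 3: the objectives.}
Extend $W$ and $Q$ to $\R^2$ by Proposition \ref{extension}, with a common constant $C_0$ in \eqref{whitney}. With $D(x)=\dist(x,S)$, put
\[
\Phi:=Q+(16C_0+4)\,\omega\circ D-W^2,\qquad f_1:=\Phi+W,\qquad f_2:=\Phi-W.
\]
These functions are $\omega$-continuous and vanish at $0$. Moreover, $\max\{f_1,f_2\}\ge|W|-W^2\ge0$. This proves (a).

\smallskip
\emph{Step 4: descent at every point near the origin.}
The weighted sums in (b) are the functions $\psi:=\Phi+tW$ with $|t|\le1$. As the ball in (b) is open, it suffices to consider Fr\'echet subgradients. For these it is enough to find, for each $x$ with $\|x\|<e^{-4}$, points $x'\ne x$ arbitrarily close to $x$ such that
\begin{equation}\label{descent}
\psi(x')-\psi(x)\le-\|x'-x\|/\sqrt2.
\end{equation}

\emph{Case 1: $x\notin S$.} Write $D=D(x)$. Since $0\in S$, we have $D<e^{-4}$, and hence $\omega'(D)\ge\omega(D)/(4D)$. Move $x$ a distance $s\le D/2$ towards a nearest point of $S$. By concavity, the term $\omega\circ D$ decreases by at least $s\omega(D)/(4D)$. By \eqref{whitney}, $Q-W^2+tW$ changes by at most $4C_0s\omega(D)/D$. So $\psi$ decreases by at least $s\omega(D)/D\ge s$.

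\emph{Case 2: $x$ lies on a nondegenerate tent and is not its terminal foot.} Move along this tent towards its terminal foot. Then $W$ is constant, and $Q$ decreases by $1/\sqrt2$ per unit length. This gives \eqref{descent}.

\emph{Case 3: $x=u(d)\in K$ is not an initial foot.} The constant sequences $1$ and $-1$ have $|u|>\ell_1>e^{-4}$, so $d$ is neither of them. Consequently, for each $\sigma\in\{-1,1\}$ there are infinitely many $J$ with $d_J\ne\sigma$. Put
\[
A:=t-2w(d)+2\sum_{j\ge1}\delta_jw_j(d),
\]
and choose $\sigma$ with $\sigma A\le0$. For $J$ with $d_J\ne\sigma$, let $d'$ be obtained from $d$ by replacing $d_J$ with $d_J+\sigma$, and let $x':=u(d')$. Then $\|x'-x\|=\ell_J$. The values of $w$ and of $w_j$ for $j<J$ change by $\sigma2^{-J}$, while the other $w_j$ do not change. Using $|w_j|\le2^{-j}$, we find
\begin{align*}
\psi(x')-\psi(x)
&=\sigma2^{-J}\Big(A-2\sum_{j\ge J}\delta_jw_j(d)\Big)-4^{-J}\Big(1-\sum_{j<J}\delta_j\Big)\\
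&\le4\ell_J-\tfrac12\,4^{-J}=\Big(4-\tfrac12(J+2)^2\Big)\|x'-x\|.
\end{align*}
This gives \eqref{descent} for all large such $J$, and (b) is proved.
\end{proof}

As in \cite[Theorem 3.3]{TYW}, condition (E1) leads to an exact multiplier rule under a quasi-normality assumption.

\begin{corollary}
In the setting of Theorem \ref{main}, let $q=0$. Suppose that there is no nonzero $(\mu,\tau)\in\R^m_+\times\R^r$ with both of the following properties:
\begin{enumerate}
\item[\rm(i)] $0\in\td_xL(\bar x,(0,\mu,\tau))$;
\item[\rm(ii)] there are points $x$ arbitrarily close to $\bar x$ with $g_i(x)>0$ whenever $\mu_i>0$, and $\tau_jh_j(x)>0$ whenever $\tau_j\ne0$.
\end{enumerate}
Then $0\in\td_xL(\bar x,y)$ for some $y\in\mathcal Y(\bar x)$.
\end{corollary}

\begin{proof}
For $q=0$, the mapping $\td_xL$ has a closed graph and is positively homogeneous in $y$. Take $z^k$ and $\tilde y^k$ from Theorem \ref{main}(b). If $\|\tilde y^k\|\to\infty$, a subsequence of $\tilde y^k/\|\tilde y^k\|$ converges to a unit vector $(0,\mu,\tau)$. This vector satisfies (i) by (E0) and (ii) by (E1), contrary to the assumption. Hence $\{\tilde y^k\}$ has an accumulation point $y\in\mathcal Y(\bar x)$, and we pass to the limit in (E0).
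\end{proof}

We close with three comments on the scope of the results.

\begin{remark}
\begin{enumerate}
\item[(i)] The exponent $1/2$ is also sharp for scalar problems with a linear objective. With $f_1,f_2$ from Theorem \ref{sharp}, minimize $t$ subject to $f_l(x)-t\le0$, $l=1,2$. The origin is a solution. Near it, every Fr\'echet subgradient of the Lagrangian has the form $(\xi,1-\mu_1-\mu_2)$ with $\|\xi\|\ge(\mu_1+\mu_2)/\sqrt2$, so LAKKT fails. The coderivative condition of \cite[Theorem 3.2]{Meh} holds at this point, and therefore does not imply LAKKT.

\item[(ii)] The same construction shows that coderivatives of continuous mappings cannot in general be scalarized, even if both the point and the multiplier may be perturbed. For $G:=(\Phi,W)$ we have $\Phi\ge-\|G\|^2$, so $0$ belongs to the Fr\'echet coderivative of $G$ at the origin applied to $(1,0)$. Yet the subgradients of $\langle y,G\rangle$ at $x$ stay away from $0$ for all $(x,y)$ near $(0,(1,0))$.

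\item[(iii)] Theorems \ref{main} and \ref{sharp} settle every H\"older exponent. They do not determine the exact threshold among moduli of continuity between $\sqrt t$ and $\sqrt t\log(1/t)$.
\end{enumerate}
\end{remark}

\end{document}
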